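\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{{\sc Monotone 3-Sat} is solvable in polynomial time\\ on every fixed surface.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\sc Monotone 3-Sat} every clause consists of three distinct variables, all negated or all unnegated. The problem is $\mathcal{NP}$-complete even with four appearances per variable, yet its planar instances are always satisfiable. We show that it is solvable in polynomial time when the incidence graph has Euler genus at most a fixed number $g$. This remains true if we admit longer monotone clauses and a fixed number $k$ of arbitrary clauses, and the degree of the polynomial depends on neither $g$ nor $k$. Moreover, the minimally unsatisfiable formulae of this kind have incidence treewidth bounded in terms of $g$ and $k$.
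\end{abstract}

\section{Introduction}

Planar and monotone variants of satisfiability are common starting points for hardness proofs, so it is useful to know how far the two restrictions can be combined. Darmann and D\"ocker \cite{DD16} proved {\sc Monotone 3-Sat-4} to be $\mathcal{NP}$-complete by attaching to every 2-clause a gadget of 25 clauses that forces a truth value. The gadget is not planar \cite{DDD16}, and it has no planar substitute \cite{Pil19}. Thus the genus of the constructed formula grows with the number of 2-clauses. Is this necessary? Forced values can be passed on in the plane: two false variables in a positive clause force a true one, and two true variables in a negative clause force a false one. One might therefore hope that a bounded number of gadgets can supply a whole planar formula. We show that they cannot, unless $\mathcal P=\mathcal{NP}$.

All formulae are in conjunctive normal form, and the variables of a clause are distinct. A clause is \emph{monotone} if its literals have the same sign. It is \emph{exceptional} if it is not monotone or has fewer than three variables. The suffix in {\sc Monotone 3-Sat-$s$} bounds the number of appearances of a variable. The \emph{incidence graph} joins each clause to its variables. By the Euler genus and the treewidth of a formula we mean those of this graph. Surfaces need not be orientable.

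Planar satisfiability is $\mathcal{NP}$-complete \cite{Lic82}, even for monotone clauses of sizes two and three with three appearances per variable \cite{DDD16}. Pilz \cite{Pil19} showed that planar formulae without exceptional clauses are always satisfiable. For the not-all-equal problem there is a planar algorithm based on maximum cuts \cite{Mor88}, and maximum cuts can be computed on every fixed surface \cite{GLV01}. This does not settle our question, since a monotone clause may have three true literals. We know of no earlier algorithm for {\sc Monotone 3-Sat} on a surface other than the sphere.

In this paper we prove that, for fixed $g$ and $k$, formulae of Euler genus at most $g$ with at most $k$ exceptional clauses can be decided in polynomial time, with an absolute exponent. No bound on the appearances is needed. We use the irrelevant vertex technique of Robertson and Seymour \cite{RS95}: a clause in the middle of a large flat wall can be deleted. The result is analogous to that of Dvo\v r\'ak, Kr\'al' and Thomas \cite{DKT16} on 3-colouring triangle-free graphs on surfaces. The translation of assignments into perfect matchings is classical (see \cite{KR02}), and the rerouting behind Lemma~\ref{lem:cylinder} adapts the idea of Pym's linkage theorem \cite{Pym69}. Grids of alternating cycles were studied for bipartite graphs in \cite{HRW19}. We need them at prescribed places in graphs that may be non-bipartite, and construct them directly.

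\section{Tractability of {\sc Monotone 3-Sat} on a fixed surface}

We describe an assignment by a set of disjoint cycles in a cubic graph, relative to a perfect matching. First we construct a matching for which such cycles can be rerouted almost freely. Then we use it to rebuild a given assignment away from a few prescribed variables.

\paragraph*{Triangulations}

A \emph{triangulation} $T$ is a loopless graph, possibly with parallel edges, embedded in a closed connected surface $\Sigma$ so that every face is a disc bounded by a 3-cycle. Its dual $G$ is connected, cubic and bridgeless. We identify the edge sets of $T$ and $G$ and denote them by $E$. The vertices of $G$ are called \emph{triangles}, and its paths and cycles are called \emph{dual}. Matchings are always matchings of the dual. By Sch\"onberger's form of Petersen's theorem \cite{Sch34}, every edge of a bridgeless cubic graph lies in a perfect matching.

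Some triangles are labelled positive or negative and stand for the corresponding clause on their three vertices. Unlabelled triangles are always satisfied.

Fix a perfect matching $M$. A \emph{bend} of a dual path or cycle is a triangle at which it uses both edges outside $M$. Paths and cycles without bends are \emph{alternating}. For a truth assignment $\alpha$ on $V(T)$, let $W(\alpha)$ be the symmetric difference of $M$ and the set of edges of $T$ whose ends have equal values.

Every triangle has one or three edges of the latter kind. Hence it has zero or two edges in $W(\alpha)$, and its three values are equal exactly when it is a bend. Conversely, a set $W$ has the form $W(\alpha)$ exactly when $W\mathbin\triangle(E\setminus M)$ is an edge cut of $T$. We record this as follows.

\begin{lemma}\label{lem:cycles}
The set $W(\alpha)$ is a union of disjoint dual cycles, and $\alpha$ satisfies every triangle that is not one of their bends. Every union of disjoint dual cycles that is homologous to $E\setminus M$ over $\mathbb Z_2$ equals $W(\alpha)$ for some $\alpha$.
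\end{lemma}

Next we define two rules that replace $T$ by a smaller triangulation $T'$. Each comes with a map $V(T)\to V(T')$ that takes adjacent vertices to equal or adjacent vertices. Each also has the \emph{lifting property}: every perfect matching $M'$ for $T'$ extends to a perfect matching $M$ for $T$, such that every $M'$-alternating cycle extends through the removed triangles to an $M$-alternating cycle.

\paragraph*{Replacement rule $\mathcal R_1$}

Suppose that a cycle of length two or three in $T$ bounds a disc that is not a face. Delete the interior of the disc, and map the deleted vertices to one chosen vertex of the cycle. If the length is two, also identify the two edges.

To lift a matching, close the disc up to a triangulated sphere, by adding a face or by identifying its two boundary edges. This sphere has a perfect matching that agrees with $M'$ on the boundary, and we use it inside the disc. Its symmetric difference with a perfect matching for another boundary state contains the alternating path needed to lift a cycle.

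\paragraph*{Replacement rule $\mathcal R_2$}

Let $U$ consist of one vertex of even degree, or of two adjacent vertices of odd degree. Assume that no 2-cycle and no non-facial 3-cycle passes through $U$, and that some triangle avoids $U$. The edges leaving $U$ form a dual cycle of even length. Contract every second one in $T$, and collapse the resulting faces of length two. We may prescribe one edge to be contracted.

The contracted edges form stars centred at the vertices of $U$. If two of these stars shared a leaf, or if two leaves of one star were adjacent, there would be a 3-cycle through $U$ with two contracted edges. It would be facial, whereas a triangle has at most one contracted edge. So the stars are disjoint, no loop arises, and $T'$ is a triangulation.

In $G$ the rule deletes every second edge of a cycle and suppresses the vertices of degree two. These vertices are paired by the other edges of the cycle. Thus each new edge replaces a path with an even number of inner vertices, which gives the lifting property.

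\paragraph*{Shrinking a connected set}

Let $P$ be a connected set of vertices, and let $N$ be the set of vertices at graph distance at most two from $P$. Suppose that $T[N]$ lies in a given open disc of $\Sigma$ which avoids some triangle. Regard this disc as a plane, and let $F(P)$ be the union of $T[N]$ and its bounded faces. We want to shrink $P$ by working inside $F(P)$ only.

At any stage, a vertex is a class of original vertices merged by contractions. Let $u$ be the current image of a fixed vertex of $P$. We maintain three conditions.
\begin{enumerate}
\item[(a)] The class $u$ is contained in $N$.
\item[(b)] Every other class with more than one element is adjacent to $u$, and its elements have graph distance at most one from $P$ in the original graph.
\item[(c)] Every class in the image of $P$ contains a vertex of $P$.
\end{enumerate}
The image of $P$ is connected. Unless it lies in the closed neighbourhood of $u$, it contains a path $u,v,z$ with $z$ not adjacent to $u$. By (b) and (c), $z$ is a single vertex of $P$, and all classes equal or adjacent to $v$ or $z$ are contained in $N$.

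If $\mathcal R_1$ applies to the bounded side of a cycle through $v$ or $z$, apply it and map the deleted vertices to that vertex. Should $u$ be deleted, all surviving classes with more than one element lie on the cycle, so (b) persists. Otherwise apply $\mathcal R_2$ as follows.
\begin{itemize}
\item If $v$ has even degree, take $U=\{v\}$ and contract $uv$.
\item If $v$ has odd degree and $z$ has even degree, take $U=\{z\}$ and contract $vz$.
\item If both have odd degree, take $U=\{v,z\}$ and contract $uv$.
\end{itemize}
A star centred at $v$ becomes the new class $u$. A star centred at $z$ avoids $u$, consists of vertices within graph distance one of $P$, and ends up adjacent to $u$. So the conditions are preserved. Each step removes a vertex, and hence the process stops.

The process inspects and changes only vertices and edges in $F(P)$. This gives:

\begin{lemma}\label{lem:shrink}
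Rules applied inside $F(P)$ map $P$ into the closed neighbourhood of one vertex of its image. If several sets $F(P)$ are pairwise disjoint, the corresponding replacements, and the lifts of a matching, can be carried out independently.
\end{lemma}

\paragraph*{Blocked edges}

We now show that forbidding a bounded number of edges cannot destroy all alternating cycles across a long path. Let $M$ be any perfect matching, let $Z\subseteq E\setminus M$ have at most $d\geq1$ elements, and put $H=G-Z$. An edge is \emph{blocked} if it lies on no alternating cycle of $H$.

Suppose that a part of $\Sigma$ is identified with a Euclidean disc $D$ of radius $r$, where $r$ is large in terms of $d$. Assume that triangles have diameter at most 2 in $D$, and that $D$ contains no edge of $Z$, no 2-cycle and no non-facial 3-cycle of $T$. Below we stay away from the boundary of $D$. The triangles meeting a circle of radius at least 10 contain a dual cycle around its centre. Concentric circles at distance at least 5 give disjoint cycles.

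Let $e\notin M$ be a blocked edge in $D$. No perfect matching of $H$ contains $e$. By Tutte's theorem \cite{Tut47}, there is a set $S$ of triangles containing both ends of $e$ such that $H-S$ has at least $|S|$ odd components. As $M$ is a perfect matching of $H$, there are exactly $|S|$ of them, and $M$ matches the elements of $S$ to distinct odd components.

Each odd component $K$ is left by an odd number $d(K)\geq3$ of edges of $G$. Let $m_1$ count the edges inside $S$, and let $m_2$ count those from $S$ to even components. Summing the degrees in $S$ gives
\[
\sum_{K\text{ odd}}\bigl(d(K)-3\bigr)+2m_1+m_2\leq 2d .
\]
Let $I$ consist of $Z$, these $m_1+m_2$ edges, and the edges leaving odd components with $d(K)\geq5$. Then $|I|\leq6d$.

A cut of size three in $G$ is a 3-cycle of $T$, and in $D$ such a cycle is facial. Hence an edge in $D$ outside $I$ is of one of two kinds. It lies within a component of $H-S$, or it joins $S$ to a component consisting of one triangle. Edges of different kinds have no triangle in common. We claim:
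\begin{itemize}
\item[$(*)$] A dual cycle $C$ in $D$ that avoids $I$ and has both ends of $e$ strictly inside consists of edges of the second kind.
\end{itemize}
Otherwise $C$ lies in one component $K$. Let $A$ be the set of triangles inside $C$ that are not in $K$. At least $|S\cap A|-1$ odd components lie in $A$, and each sends at least three edges to $S\cap A$. At least two edges leave $A$, and all of these start in $S\cap A$. Counting $e$ twice, we get the contradiction
\[
3|S\cap A|\geq3(|S\cap A|-1)+2+2 .
\]

Now suppose that a path of blocked edges of $T$ leads from the centre of $D$ to its boundary. If an edge of $M$ is blocked, so are the other edges of its two triangles. We can therefore choose blocked edges $e_0,\dots,e_{6d+1}\notin M$ within distance $r/4$ of the centre and at mutual distance at least $300d$. Let $D_i$ be a disc of radius $100d$ around $e_i$, and take $S$ and $I$ for $e_0$.

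Some $D_i$ with $i\geq1$ meets no edge of $I$. There are $6d+1$ disjoint dual cycles around $e_0$ that pass through $D_i$, and one of them avoids $I$. By $(*)$ and connectivity, all edges meeting $D_i$ are of the second kind. In particular, they form a bipartite subgraph of $G$.

Take the corresponding sets $S'$ and $I'$ for $e_i$, and a dual cycle $C'$ well inside $D_i$ that surrounds $e_i$ and avoids $I'$. Let $A$ be the set of triangles on or inside $C'$. By $(*)$, we can name its colour classes $A_1,A_2$ so that, on $C'$, the elements of $A_1$ lie in $S'$ and those of $A_2$ are components of $H-S'$. Let $a_j$ edges leave $A$ from $A_j$, and let $o$ odd components of $H-S'$ lie in $A$. Counting degrees, again with $e_i$ counted twice, gives
\[
3(|A_2|-|A_1|)=a_2-a_1,\qquad 3|S'\cap A|\geq(3o-a_2)+a_1+2 .
\]
So $|A_2|-|A_1|>o-|S'\cap A|$. Put $S''=(S'\setminus A)\cup A_1$. In $H-S''$ the triangles of $A_2$ are isolated, and the components outside $A$ are as before. Hence $H-S''$ has more than $|S''|$ odd components, although $H$ has a perfect matching. This contradiction proves:

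\begin{lemma}\label{lem:blocked}
For every $d$ there is $r=r(d)$ such that, under the above assumptions on $M$, $Z$ and $D$, no path of blocked edges of $T$ leads from the centre of $D$ to its boundary.
\end{lemma}

\paragraph*{Chains of alternating cycles}

Fix a sufficiently large absolute constant $\lambda\geq10\,r(168)$, and put $\mu=10\lambda$. A \emph{patch} is an open subset of $\Sigma$, not necessarily connected, with a locally Euclidean metric and a square grid of mesh $\lambda$. We require that each component of its intersection with a triangle has diameter at most 1. A point is \emph{deep} if it is the centre of a Euclidean disc of radius $100\lambda$ in the patch.

A \emph{chain} along a polygonal curve $\gamma$ is a sequence $C_1,\dots,C_m$ of alternating cycles in which consecutive cycles meet. We require that $\gamma$ can be divided into consecutive arcs $\gamma_1,\dots,\gamma_m$ with each $C_i\cup\gamma_i$ of diameter at most $\mu$. Our aim is one matching that has chains along all curves of deep points.

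First apply $\mathcal R_1$ as long as possible within distance $50\lambda$ of the deep points. The remaining triangles there have diameter at most 2. It suffices to find the chains, with some room to spare, in this smaller triangulation. Indeed, two alternating cycles that meet share a matching edge, so their lifts meet as well.

Consider the grid points within distance $20\lambda$ of a deep point, and the grid edges between them. For a grid point $p$, choose a connected vertex set $P_p$ that follows, at distance $O(1)$, the cross formed by the four grid segments of length $\lambda/4$ at $p$. For a grid edge $\sigma$, choose a path that follows its middle half and joins the two crosses. Let $P_\sigma$ be the maximal subpath around its middle that has graph distance at least 5 from both crosses.

The neighbourhoods of graph radius two of all these sets are disjoint, and none encloses another. So the sets $F(P_p)$ and $F(P_\sigma)$ are pairwise disjoint. Shrink all the sets by Lemma~\ref{lem:shrink}, take any perfect matching, and lift it to a matching $M$.

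Fix a grid edge $\sigma$ within distance $10\lambda$ of a deep point. Let $T_\sigma$ arise by shrinking all sets except $P_\sigma$. By independence, $M$ is a lift of a perfect matching $M_\sigma$ for $T_\sigma$. Consider the two grid squares at $\sigma$. Their \emph{core} is the rectangle obtained by thickening the segment between their centres by $\lambda/8$ in all four directions. Each point of the core is the centre of a disc of radius $\lambda/10$ that is unchanged in $T_\sigma$.

The boundary of the union of the two squares passes through six crosses and six sets $P_{\sigma'}$, all of which have been shrunk. So $T_\sigma$ has a closed walk of length at most $12\cdot2+12\cdot5=84$ that winds once around the core. Take the edges of this walk, and replace each one in $M_\sigma$ by the other two edges of one of its triangles. We obtain a set $Z$ of at most 168 non-matching edges. An alternating cycle that avoids $Z$ cannot cross the walk. If it meets the core, it therefore lifts to an $M$-alternating cycle of diameter at most $5\lambda$.

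By Lemma~\ref{lem:blocked} for $T_\sigma$, $M_\sigma$ and $Z$, no path of blocked edges joins the long sides of the core. By planar duality, a dual path of unblocked edges joins its short sides. Each edge of this dual path lies on an $M$-alternating cycle of diameter at most $5\lambda$.

Dual paths that cross share a triangle. Hence the paths for horizontal cores meet those for vertical cores near the centres of the squares. Every curve of deep points is thus followed, within distance $2\lambda$, by a walk in the union of these paths. The cycles belonging to the edges of the walk form a chain, and we obtain:

\begin{lemma}\label{lem:chains}
For every patch there is a perfect matching $M$ that has a chain along every polygonal curve of deep points.
\end{lemma}

\paragraph*{Joining two paths}

Let $M$ be as in Lemma~\ref{lem:chains}. We use two ways of changing a dual path $A$ without creating a bend.

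First, suppose that $A$ meets an alternating path $R$ for the first time at an inner triangle $x$ of $R$. The matching edge at $x$ belongs to $R$. We can cut $A$ at $x$ and continue along $R$ in the direction of this edge. We say that $A$ \emph{turns onto} $R$. The direction is not under our control.

Second, suppose that $A$ starts outside a chain along $\gamma$ and meets it first at $x$. Let $C_i$ be the last cycle containing $x$, and let $C_j$ be the last cycle meeting $C_i$. Cut $A$ at $x$ and run along $C_i$, matching edge first, until $C_j$ is reached. This happens through a non-matching edge, so we can repeat the step on $C_j$, and so on up to the final cycle. The choice of the indices ensures that the result is a path, and that it follows $\gamma$ monotonically to its end. We say that $A$ is \emph{steered} along $\gamma$.

We now join two paths so that a new bend, if there is one, can be given either truth value. Use $\mu$ as the unit of length, and let $D$ be a disc of deep points with radius 100 and centre $(0,0)$. Let $A$ and $B$ be disjoint dual paths that start outside $D$. Suppose that within $D$ they have no bends and follow the horizontal axis at distance at most 1, with $A$ coming from the left to $(-30,0)$ and $B$ from the right to $(30,0)$. Steering them along polygonal curves gives four paths:
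\[
\begin{array}{ll}
A_1:\ A\text{ along}&(-50,-10),\,(-50,50),\,(0,50),\,(0,-10);\\
B_1:\ B\text{ along}&(50,10),\,(50,-50),\,(20,-50),\,(20,0),\,(-10,0);\\
A_2:\ A\text{ along}&(-50,10),\,(-50,-30),\,(30,-30);\\
B_2:\ B\text{ along}&(50,-10),\,(50,30),\,(-10,30).
\end{array}
\]
Let $B_2$ turn onto $A_1$, which happens near $(0,30)$. If it runs backwards along $A_1$, then we have joined $B$ to $A$ without a new bend. The same holds if $A_2$ turns backwards onto $B_1$ near $(20,-30)$. So assume that both run forwards.

Let $b$ be the first triangle of $B_1$ on $A_1$. It lies near the origin. One connection follows $A_1$ to $b$ and returns along $B_1$. A second follows $A_2$ and then $B_1$ to $b$, and returns along $A_1$ and then $B_2$. Both use the same two edges at $b$, and neither has any other bend in $D$. Modulo 2, their symmetric difference winds once around $b$. So it is the edge cut of a set of vertices in $D$ that contains the three vertices of $b$. In summary:

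\begin{lemma}\label{lem:join}
Initial segments of $A$ and $B$ can be joined inside $D$ with at most one bend in $D$. If there is a bend $b$, then there is a second such connection with the same bend. Exchanging the two connections in a set $W(\alpha)$ negates $\alpha$ on $b$ and does not change $\alpha$ outside $D$.
\end{lemma}

We call such a bend \emph{switchable}. Its three vertices have the same value, so one of the two connections satisfies it. This is where it matters that a triangle carries a single monotone clause. The discs $D$ used below are pairwise disjoint and contain no further bends.

The lemma also closes cycles. Let $\gamma$ be a simple closed curve of deep points that meets $D$ in its horizontal diameter and does not come close to itself. A chain gives an alternating path from $(30,0)$ around $\gamma$ to $(-30,0)$. Joining its two ends yields a dual cycle homotopic to $\gamma$ whose only possible bend is switchable.

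\paragraph*{Closing up an assignment in a cylinder}

Let $Y$ be a connected subgraph of $T$ with at most $\ell$ edges in the interior of a disc $\Delta\subseteq\Sigma$. Let $\widehat Y$ be its union with the faces that it encloses in $\Delta$. Suppose that the patch contains a flat cylinder in $\Delta$ that surrounds $\widehat Y$, with height and circumference large in terms of $\ell$. Given an assignment $\beta$, we want to keep $W(\beta)$ on $\widehat Y$ and close it up within $\Delta$.

The edges of $Y$ cut those cycles of $W(\beta)$ that use them into at most $\ell$ dual paths. Call the ones outside $\widehat Y$ \emph{arcs}. Divide the cylinder into $\ell+2$ horizontal bands of equal height, with $\widehat Y$ below. In the top band, take a dual cycle $C$ around the cylinder whose only possible bend is switchable. Among the other bands, choose one that contains the highest point of no arc.

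Every arc stays below this band or crosses it completely. Keep the former arcs, and keep the edges of $W(\beta)$ in $\widehat Y$. From each end of every other arc, take the subpath up to its first arrival at the middle height of the band. This gives an even number $m\leq2\ell$ of disjoint \emph{tails}. Discard the rest of $W(\beta)$.

Suppose that $m>0$. Every tail has a subpath crossing the second quarter of the band. Choose $i\in\{0,\dots,m\}$ such that $10i$ differs by at least 2 from the signed number of turns around the cylinder of each of these subpaths. This is possible because a subpath excludes at most one value.

Draw $m$ equally spaced curves that run vertically in the first and third quarters of the band and wind uniformly $10i$ times around the cylinder in the second quarter. The cylinder is large, so the curves are far apart. Take pairwise disjoint chains along them, inside the band. By the choice of $i$, every tail meets every chain. No tail reaches the final cycle of a chain.

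We let initial segments of the tails grow, beginning with their first triangles. A chain is \emph{used} once a segment has met it. Each used chain carries one \emph{route}, which is an alternating path in that chain. One end of the route is the tip of a segment. The other is the tip of a second segment or lies on the final cycle. At a tip, the route uses the matching edge. A segment is \emph{attached} if its tip is an end of a route. While some segment is unattached, extend it along its tail by one triangle $x$ and proceed as follows.
\begin{itemize}
\item If $x$ lies on an unused chain, steer from $x$ to the final cycle of that chain. This path becomes its route.
\item If $x$ lies on a route, then it is an inner triangle of the route, because the tails are disjoint and avoid the final cycles. Turn onto the route and discard its other part. If the discarded end was a tip, that segment becomes unattached.
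\item In all other cases do nothing.
\end{itemize}
Routes remain disjoint from the segments except at their tips, and every used chain keeps at least one segment attached. So if some segment is unattached, then some chain is unused. The tail of that segment has yet to meet this chain, and the segment can indeed be extended. Segments only grow, so the process ends with all of them attached.

Some segments are now joined in pairs. An even number continue to the ends of distinct chains. Pair up consecutive ones. Steer them along disjoint curves, starting in the third quarter of the band, and join each pair by Lemma~\ref{lem:join} in the fourth quarter. Together with the parts that we kept, this gives a union $W$ of disjoint dual cycles inside $C$.

Suppose that $W(\alpha)$ coincides with $W$ inside $C$ and that $\alpha=\beta$ at one vertex of $Y$. Then $\alpha=\beta$ on the connected set $\widehat Y$. A non-switchable bend outside $\widehat Y$ lies on a kept arc, or on a segment before its tip. Such a dual path starts at an edge of $Y$, and $W(\alpha)$ and $W(\beta)$ agree at its triangles up to the bend. Hence the equality $\alpha=\beta$ propagates along it to the bend. We have established:

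\begin{lemma}\label{lem:cylinder}
For every $\ell$ there is $h(\ell)$ such that the following holds if the cylinder has height and circumference at least $h(\ell)$. For every $\beta$ there are a dual cycle $C$ in $\Delta$ around $\widehat Y$, with only switchable bends, and a union $W$ of disjoint dual cycles inside $C$ with this property: if $W(\alpha)$ coincides with $W$ inside $C$ and $\alpha=\beta$ at one vertex of $Y$, then $\alpha=\beta$ on $\widehat Y$ and on all non-switchable bends of $W$.
\end{lemma}

\paragraph*{An irrelevant triangle}

Let $\Sigma$ have Euler genus $g$, and let $X$ be a set of at most $t$ vertices of $T$. Suppose that an open subset $Q$ of $\Sigma\setminus X$ is identified with a square of side $w$ in which triangles have diameter at most 1. Let $c$ be a triangle containing the centre of $Q$, and let $\beta$ satisfy all triangles other than $c$. For $w$ large in terms of $g$ and $t$, we construct an assignment that satisfies all triangles and agrees with $\beta$ on $X$.

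We use induction on $g$. Put $\ell_0=1$ and $\ell_{j+1}=10L_j$, where $L_j\geq\ell_j+10h(\ell_j)$ is a multiple of $2\lambda$. Choose $q$ large in terms of $g$, $t$ and $\ell_{t+1}$, and then $w$ large in terms of $q$. Let $Q'$ be the concentric square of side $w/2$.

Suppose that some cycle of $T$ of length at most $q$ is non-contractible, or that $g>0$ and such a cycle bounds an open disc containing $Q'$. In both cases the cycle avoids $Q'$, since a short cycle meeting $Q'$ lies in $Q$. Cut along the cycle, close the holes with cones of unlabelled triangles, and keep the component containing $Q'$. It has smaller Euler genus. Add all copies of the vertices of the cycle to $X$, and apply induction with $t+2q$ and $Q'$. The resulting assignment fits together with $\beta$. We may therefore assume that there is no such cycle.

Call a connected subgraph $Y$ \emph{small} if it has a spanning tree of depth at most $q/3$. It either avoids $Q'$ or has diameter $O(q)$ in $Q$. So one of its faces contains more than half of the area of $Q'$. We call this face \emph{outer}, and its complement is the \emph{hull} $\widehat Y$. Larger small subgraphs have larger hulls.

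The hull lies in a disc. This is clear for $g=0$. For $g>0$, all fundamental cycles of $Y$ are contractible, so $Y$ lies in a disc and has exactly one face that is not a disc. If this were not the outer face, some fundamental cycle would separate the two. It would bound a disc containing $Q'$, which we have excluded.

Let $n_j$ be the least number of connected subgraphs with at most $\ell_j$ edges whose hulls cover $X$ and a fixed vertex of $c$. We have $t+1\geq n_0\geq\dots\geq n_{t+1}\geq1$, so $n_j=n_{j+1}$ for some $j$. Let $Y_1,\dots,Y_n$ be a smallest cover for this $j$, and write $L=L_j$. Among the connected subgraphs with at most $L$ edges whose hull contains $\widehat{Y_i}$, choose $Y_i'$ with maximal hull. Let $N_i$ be induced by the vertices at graph distance at most $L+1$ from $Y_i'$.

The hulls $\widehat{N_i}$ are pairwise disjoint. If $N_i$ meets $N_{i'}$, join $Y_i'$ to $Y_{i'}'$ by a shortest path. If $N_{i'}$ lies in a non-outer face of $N_i$, some fundamental cycle of a breadth-first tree of $N_i$, rooted in $Y_i'$, separates that face from the outer one. Add this cycle and its path to the root to $Y_i'$. In both cases we get a connected subgraph with at most $10L$ edges whose hull contains $\widehat{Y_i}$ and $\widehat{Y_{i'}}$. This contradicts $n_j=n_{j+1}$.

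Say that $\widehat{Y_1}$ contains the fixed vertex of $c$. Then $Y_1$ meets $Q'$, so its hull lies in $Q$ and avoids $X$. Moreover, $c\subseteq\widehat{N_1}$. Consequently the hulls $\widehat{Y_2},\dots,\widehat{Y_n}$ cover $X$, and $\beta$ satisfies all triangles in $\widehat{N_2},\dots,\widehat{N_n}$.

Next we find the cylinders. The vertices at graph distances $1,\dots,L+1$ from $Y_i'$ contain $L+1$ disjoint nested cycles around its hull. By maximality of this hull, every cycle going around the annulus between the first and the last has more than $L$ edges. In a triangulated annulus, a vertex set separating the two boundaries contains the vertices of such a cycle. So Menger's theorem gives $L$ disjoint paths across the annulus.

Choose the cycles and paths within this annulus so that their union has as few edges as possible. No path leaves a cycle and returns to it without meeting another one, since we could reroute the cycle. If some path ascends from a cycle to the next and then descends, take a lowest such detour. No other path touches the arc beneath it, so we could reroute the path along that arc. Thus each path meets the cycles in order, each in one subpath, and the union is a cylindrical grid. Draw its cells approximately as squares of side $1/2$. We obtain a flat cylinder in $\widehat{N_i}$ around $\widehat{Y_i}$ in which triangles have diameter at most 1. It is large enough for Lemma~\ref{lem:cylinder}.

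If $g>0$, we also need room for a cycle in each non-zero class of $H_1(\Sigma;\mathbb Z_2)$. Represent each class by $2t+3$ simple closed curves, no three through a common point. Fix a fine decomposition of $\Sigma$ into squares, and approximate the curves by simple closed curves that run between the centres of adjacent squares. If the decomposition is fine enough, a set much smaller than a square meets the squares of at most two curves of each class. These choices depend only on $\Sigma$ and $t$. Give the squares side $1000\mu$.

Robertson and Seymour \cite{RS88} proved that a fixed graph embedded in a surface other than the sphere is a surface minor of every graph embedded there with sufficiently large face-width (see also \cite{MT01}). The face-width of $T$ exceeds $q$, as $T$ is a triangulation with no non-contractible cycle of length at most $q$. Apply the theorem to a cubic graph with very small faces. Then $T$ contains a subdivision of this graph, up to a homeomorphism of $\Sigma$. So we may assume that all triangles, and hence all hulls $\widehat{N_i}$, have diameter at most 1 in the metric of the squares. There are at most $t+1$ hulls. Therefore each class has a curve whose squares avoid all of them.

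Our patch consists of the cylinders for $i\geq2$, with their own metrics. If $g>0$, we add the interior of the union of all squares that avoid the hulls $\widehat{N_i}$, with the corners removed. Choose $M$ by Lemma~\ref{lem:chains}. For $i\geq2$, take $C_i$ and $W_i$ from Lemma~\ref{lem:cylinder}, applied to $Y_i$ and $\beta$. If $E\setminus M$ is null-homologous, put $W_0=\emptyset$. Otherwise let $W_0$ be a dual cycle in its class, along one of the available curves, whose only possible bend is switchable.

The sets $W_2,\dots,W_n$ lie in discs. By Lemma~\ref{lem:cycles}, there is an assignment $\alpha$ with
\[
W(\alpha)=W_0\cup W_2\cup\dots\cup W_n .
\]
For each $i\geq2$, compare $\alpha$ with $\beta$ at one vertex of $Y_i$. If they differ, negate $\alpha$ inside $C_i$, which only adds $C_i$ to $W(\alpha)$. By Lemma~\ref{lem:cylinder}, $\alpha$ now agrees with $\beta$ on $X$ and on all non-switchable bends. These bends lie in $\widehat{N_2},\dots,\widehat{N_n}$ and are therefore satisfied. Finally, satisfy the switchable bends one at a time by Lemma~\ref{lem:join}. This affects neither $X$ nor any other bend. All remaining triangles are satisfied by Lemma~\ref{lem:cycles}, and the induction is complete.

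\begin{lemma}\label{lem:irrelevant}
For all $g$ and $t$ there is $w$ such that, for $T$, $X$, $Q$ and $c$ as above, every assignment satisfying all triangles other than $c$ agrees on $X$ with an assignment satisfying all triangles.
\end{lemma}

\paragraph*{Deleting a clause}

Let $\mathcal C$ be a formula with at most $k$ exceptional clauses, embedded in a surface of Euler genus at most $g$. We use the grid theorem for surfaces \cite{RS86,Tho97}. If the treewidth is large enough in terms of $g$, $k$ and $p$, then the embedded graph contains $k+1$ walls (subdivided hexagonal grids) of order $p$ that lie in pairwise disjoint closed discs bounded by their perimeters.

One of these discs contains no exceptional clause, and so its interior contains no variable of such a clause. Draw the bricks of its wall as congruent rectangles of diameter $1/10$. For large $p$, the disc contains a square $Q$ of the side required by Lemma~\ref{lem:irrelevant} for $t=k$, with a clause $c$ at its centre.

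Suppose that $\beta$ satisfies $\mathcal C\setminus\{c\}$. From each exceptional clause choose a variable whose literal is true under $\beta$. Let $X$ be the set of these variables, and remove the exceptional clauses. Shorten every other clause to three literals, keeping a true literal in each clause other than $c$.

Replace each clause vertex and its three edges by a thin labelled triangle on its variables. Complete the drawing to a triangulation with new vertices and unlabelled triangles, which we take to have diameter at most 1 in $Q$. Extend $\beta$ arbitrarily. Lemma~\ref{lem:irrelevant} gives an assignment that satisfies all labelled triangles and agrees with $\beta$ on $X$. It satisfies $\mathcal C$.

So $\mathcal C$ and $\mathcal C\setminus\{c\}$ are equisatisfiable. In particular:

\begin{theorem}\label{the:treewidth}
For all $g$ and $k$ there is $\tau$ such that every minimally unsatisfiable formula of Euler genus at most $g$ with at most $k$ exceptional clauses has treewidth at most $\tau$.
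\end{theorem}

For fixed $g$ and $k$, an embedding \cite{Moh99} and the walls \cite{RS95} can be found in polynomial time with an absolute exponent. We delete clauses as above until the treewidth is bounded. Then we compute a tree decomposition \cite{Bod96} and decide satisfiability by dynamic programming \cite{SS10}. This yields our main result.

\begin{theorem}\label{the:algorithm}
There is an absolute constant $a$ such that, for all fixed $g$ and $k$, satisfiability of formulae of size $n$ and Euler genus at most $g$ with at most $k$ exceptional clauses can be decided in time $O(n^a)$. In particular, {\sc Monotone 3-Sat} is solvable in polynomial time on every fixed surface.
\end{theorem}

With bounded appearances we can also allow vertex deletions. Suppose that an instance of {\sc Monotone 3-Sat-$s$} comes with $k$ vertices whose removal leaves Euler genus at most $g$. Try all values of the at most $3k$ variables that are removed or appear in a removed clause. Each simplified formula has Euler genus at most $g$ and at most $3ks$ exceptional clauses. Hence:

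\begin{corollary}
For fixed $s$, $g$ and $k$, {\sc Monotone 3-Sat-$s$} is solvable in polynomial time on instances given with $k$ vertices of the incidence graph whose removal leaves Euler genus at most $g$.
\end{corollary}

\section{Conclusion}

Unless $\mathcal P=\mathcal{NP}$, every hardness reduction to {\sc Monotone 3-Sat-4} must produce formulae of unbounded genus, even after a bounded number of vertices has been deleted. The same holds for {\sc Monotone 3-Sat-5}. In this sense the many non-planar gadgets in \cite{DD16} are unavoidable.

Bounded genus cannot be relaxed to an arbitrary excluded minor. Take the hard planar instances of \cite{DDD16} with clauses of sizes two and three, and attach the gadget of \cite{DD16} to each 2-clause. Every block of the resulting incidence graph is planar or has at most 75 edges. So {\sc Monotone 3-Sat-4} remains $\mathcal{NP}$-complete without a $K_{13}$ minor.

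We have not tried to optimise the dependence on $g$ and $k$. We leave open whether Theorem~\ref{the:treewidth} holds with $\tau=O(g+k)$.

\end{document}
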